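\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Sym}{\mathfrak{S}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}

\title{Optimal quantum learning of colourable graphs, matchings and cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider quantum algorithms that identify a graph with $n$ vertices and $m$ edges by asking whether chosen sets of vertices contain an edge (``OR queries''). For $O(1)$-colourable graphs of maximum degree $d$, Montanaro and Shao gave an algorithm making $\widetilde O(d^2m^{3/4})$ queries, which Ferber and Hardiman improved to $\widetilde O(d\sqrt m)$.

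We reduce this to $O(\sqrt{dm}\log(2m/d^2))$ for $d\le\sqrt m$, with no dependence on $n$. The algorithm only needs the graph to be $d$-degenerate, and under this promise it is optimal up to a constant factor for every such $d$. With no promise on the degrees, the complexity is $\Theta(m^{3/4})$. For $\chi$-colourable graphs both bounds are multiplied by $\sqrt\chi$, and they remain tight unless $\chi$ is within a polylogarithmic factor of its largest possible value.

We also prove that learning a matching or a Hamiltonian cycle with $m$ edges takes $\Theta(\sqrt m\log m)$ queries. These problems are therefore strictly harder than combinatorial group testing.
\end{abstract}

%---------------------------------------------------------------
\section{Introduction}

A quantum learner can sometimes identify an object with far fewer queries than there are bits in its description. Combinatorial group testing (CGT) is a good example. To find $k$ marked items among $n$ by testing subsets, a classical algorithm needs $\Omega(k\log(n/k))$ tests, whereas Belovs~\cite{belovs} showed that $O(\sqrt k)$ quantum tests are enough.

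This paper is about the analogous problem for graphs. An \emph{OR query} to a hidden graph $G$ names a set of vertices and reveals whether that set contains an edge. We write $n$ for the number of vertices and $m$ for a known upper bound on the number of edges. Montanaro and Shao~\cite[Theorem 7]{ms} showed that $O(m\log(\sqrt m\log n)+\sqrt m\log n)$ quantum OR queries always suffice, and that
\[
O\big(d^2m^{3/4}\sqrt{\log n}\,\log m+\sqrt m\log n\big)
\]
suffice when $G$ is $O(1)$-colourable and has maximum degree $d$. Ferber and Hardiman~\cite{fh} lowered the second bound to $O(d\sqrt m\log(m/d)\log^{11/2}n)$, without using colourability.

We show that colourability is worth a further factor of $\sqrt d$, even though no colouring is given to the learner. We can also weaken the promise on the degrees. A graph is \emph{$d$-degenerate} if its vertices can be ordered so that each has at most $d$ earlier neighbours. This holds, in particular, if the maximum degree is at most $d$. Our results are listed below and compared with earlier ones in Table~\ref{tab}.

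\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & Previous upper bound & Upper bound & Lower bound\\ \hline
Maximum degree $d$ & $O(d\sqrt m\log\frac md\log^{11/2}n)$ \cite{fh} & $O(\sqrt{dm}\,L)$ & $\Omega(\sqrt{dm}\min\{L,\log 2d\})$\\
$d$-degenerate & $\widetilde O(m)$ \cite{ms} & $O(\sqrt{dm}\,L)$ & $\Omega(\sqrt{dm}\,L)$\\
Arbitrary degrees & $\widetilde O(m)$ \cite{ms} & $O(m^{3/4})$ & $\Omega(m^{3/4})$\\
Matching, cycle & $O(\sqrt m\log m\log^{11/2}n)$ \cite{fh} & $O(\sqrt m\log m)$ & $\Omega(\sqrt m\log m)$\\ \hline
\end{tabular}
\caption{Quantum OR queries for learning $O(1)$-colourable graphs with $m$ edges. Here $d\le\sqrt m$ and $L=\log(2m/d^2)$. The last two columns are proved in this paper.}
\label{tab}
\end{table}

\begin{enumerate}
\item \textbf{(Algorithms)} Suppose that $G$ is $\chi$-colourable. Theorem~\ref{thm:upper} shows that, for any $n$:
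\begin{itemize}
\item If $G$ is $d$-degenerate and $d\le\sqrt m$, it can be learned with $O(\sqrt{\chi dm}\log(2m/d^2))$ queries.
\item With no other promise, $G$ can be learned with $O(\sqrt\chi\,m^{3/4})$ queries.
\end{itemize}
Every graph is $O(\sqrt m)$-colourable, so both parts of the theorem of~\cite{ms} are improved.

\item \textbf{(Lower bounds)} Suppose that $\chi=O(d/\log^8 2d)$. For fixed $\chi$ this places no restriction on $d$. Theorem~\ref{thm:lower} shows that:
\begin{itemize}
\item The first bound is optimal, including its logarithm. Taking $d=\lfloor\sqrt m\rfloor$, so is the second.
\item Graphs of maximum degree $d$ already need $\Omega(\sqrt{\chi dm}\log\min\{2m/d^2,4d/\chi\})$ queries. In the setting of~\cite{ms}, our algorithm is thus optimal up to a constant when $d=m^{\Omega(1)}$, and always up to one logarithm.
\end{itemize}

\item \textbf{(Matchings and cycles)} Learning a matching or a Hamiltonian cycle takes $\Theta(\sqrt m\log m)$ queries (Theorem~\ref{thm:matching}). This closes the gap singled out at the end of~\cite{ms}, which~\cite{fh} had narrowed to logarithmic factors. The previous lower bound was $\Omega(\sqrt m)$.
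\end{enumerate}

\subsection{Summary of the techniques}

{\bf The algorithm.} As in~\cite{ms,fh}, we use CGT to learn the edges between pairs of independent sets. The cost of $r$ instances with $m$ marked items in total is about $\sqrt{rm}$, so we want few pairs, and in each pair we want the vertices on one side to have few neighbours. Splitting both sides into about $d$ random sets gives $r\approx d^2$. We split only one side in this way, and cover the other with $\chi$ colour classes computed from the part of $G$ already learned. This gives $r\approx\chi d$. To handle large degrees, each vertex has a budget and is postponed once the budget is spent.

{\bf Colourable graphs.} We run the learner on a superposition of graphs and bound the entropy that one query adds to the register holding the graph. Our bound obeys two composition rules. An OR of $r$ functions multiplies it by at most $\sqrt r$, and a choice among $K$ families of functions adds $O(\log K)$.

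{\bf Matchings.} Here we construct an adversary matrix in the centre of the group algebra of the symmetric group. Its eigenvalue on a Young diagram is a sum over the boxes of a smoothed logarithm of the content. The analysis reduces to an inequality for Jucys--Murphy elements.

\subsection{Prior work}

\textbf{Learning graphs with OR queries.} Classically, $O(m\log n)$ queries suffice by a result of Angluin and Chen~\cite{ac}. Their method, which is to learn two halves of the graph, colour them, and then join them, underlies~\cite{ms}, \cite{fh} and our algorithm. Computing neighbourhoods by quantum CGT, and decoding them with a classical group testing design, is due to~\cite{ms}; Auza and Lee~\cite{al} use a similar simulation for connectivity. Covering the two halves by random sets of density about $1/d$ is the main step of~\cite{fh}. The earlier quantum lower bounds were $\Omega(\sqrt m)$, which comes from CGT~\cite{am}, and $\Omega(m)$ for graphs containing cliques of size $\Theta(\sqrt m)$~\cite{ms}.

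\textbf{Group testing.} Lemma~\ref{lem:transfer} uses Belovs' solution to the adversary bound~\cite{belovs} with one parameter left free. Adding up such solutions along an adaptive algorithm, with costs that depend on the input, follows Kothari~\cite{kothari}. The design in Lemma~\ref{lem:low} is the usual first stage of two-stage group testing~\cite{dgv}.

\textbf{Entropy bounds.} Bounding the information gained per query and then applying Holevo's theorem is a standard strategy. Our estimate for one query is in the spirit of bounds on entangling rates~\cite{bravyi,vmv}, and we compare logarithms of operators using the distributions of Nussbaum and Szko{\l}a~\cite{ns}. The rule for ORs is an entropic counterpart of the $O(\sqrt r)$-qubit protocol for disjointness of Aaronson and Ambainis~\cite{aa}.

\subsection{Preliminaries}

\textbf{Oracle model.} For $G=(V,E)$ and $S\subseteq V$, let $f_S(G)$ be 1 if $S$ contains an edge and 0 otherwise. A quantum query is the map $\ket S\ket b\mapsto\ket S\ket{b\oplus f_S(G)}$. An algorithm \emph{learns} a class $\cC$ of graphs on $V$ if it outputs $G$ with probability at least $2/3$ for every $G\in\cC$. A constant number of repetitions raises this to $0.99$. We count queries only.

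\textbf{The adversary bound.} For a boolean function $f$ on $\cC$, let $P_f$ be the diagonal projector on $\mathbb C^{\cC}$ onto $f^{-1}(1)$. We use the following form of the adversary bound, as stated in~\cite[Section 2]{belovs}.

\begin{thm}[\cite{hls,lmrss}]\label{thm:adv}
Up to constant factors, the quantum query complexity of learning $\cC$ equals each of the following.
\begin{enumerate}
\item[(a)] The maximum of $\|\Gamma\|$ over real symmetric $\cC\times\cC$ matrices with zero diagonal such that $\|P_{f_S}\Gamma(1-P_{f_S})\|\le1$ for all $S$.
\item[(b)] The minimum of $\max_G\sum_SX_S[G,G]$ over positive semidefinite $\cC\times\cC$ matrices $X_S$ such that $\sum_{S:f_S(G)\ne f_S(G')}X_S[G,G']=1$ for all $G\ne G'$.
\end{enumerate}
\end{thm}

\textbf{Notation.} We write $G[U]$ for the subgraph induced on $U$, $e(U)$ for its number of edges, and $N(T)$ for the set of vertices with a neighbour in $T$. A \emph{$p$-random} subset includes each element independently with probability $p$. The base of $\log$ is 2. In operator expressions a scalar stands for that multiple of the identity, and $\|\cdot\|_2$ is the Frobenius norm. As $\log^2(8+y)$ is concave for $y\ge0$, the Cauchy--Schwarz and Jensen inequalities give
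\begin{equation}\label{eq:cs}
\E\sum_{i=1}^r\sqrt{x_i}\log(8+y_i)\le\Big(r\,\E\sum_ix_i\Big)^{1/2}\log\Big(8+\frac1r\,\E\sum_iy_i\Big)
\end{equation}
for any nonnegative random variables $x_i,y_i$.

\textbf{Outline of the paper.} Section~\ref{sec:alg} contains the algorithms and Section~\ref{sec:lower} the lower bound for colourable graphs. Section~\ref{sec:match} treats matchings and cycles, and does not depend on Section~\ref{sec:lower}.

%---------------------------------------------------------------
\section{Learning a colourable graph with OR queries}\label{sec:alg}

We describe our algorithms as classical randomised procedures that never err. They can make an OR query at \emph{cost} 1. They can also make a \emph{neighbourhood query} $(T,I)$, where $T$ and $I$ must be disjoint independent sets of $G$. This returns $N(T)\cap I$ at cost $\sqrt{1+|N(T)\cap I|}$. All the quantum content of this section is in the first lemma.

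\begin{lem}\label{lem:transfer}
If such a procedure identifies every $G\in\cC$ at expected cost at most $Q$, then $\cC$ can be learned with $O(Q)$ quantum OR queries.
\end{lem}

\begin{proof}
Consider a neighbourhood query with answer $A=N(T)\cap I$. For $S\subseteq I$, the OR query $T\cup S$ reveals whether $S$ meets $A$. Fix $\lambda>0$. For $0<p<1$, put $a=(\lambda^2p/(1-p))^{1/4}$ and define vectors and matrices indexed by the subsets of $I$ by
\[
\psi_{S,p}[A]=(1-p)^{-|A|/2}\cdot
\begin{cases}a&|S\cap A|=0,\\ 1/a&|S\cap A|=1,\\ 0&\text{otherwise,}\end{cases}
\qquad
Y_S=\int_0^1\frac{p^{|S|}(1-p)^{|I\setminus S|}}{2p}\,\psi_{S,p}\psi_{S,p}^{\mathsf T}\,dp .
\]
Then
\[
\sum_SY_S[A,A]=\int_0^1\frac{\lambda+|A|/\lambda}{2\sqrt{p(1-p)}}\,dp=\frac\pi2\Big(\lambda+\frac{|A|}\lambda\Big).
\]
Let $r=|A\triangle B|>0$. A set $S$ meeting exactly one of $A,B$ has $Y_S[A,B]=0$ unless it contains exactly one element of $A\cup B$. So the sum of $Y_S[A,B]$ over such sets is $\int_0^1\frac r2(1-p)^{r/2-1}dp=1$.

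We choose $\lambda$ by OR queries made just before the neighbourhood query. For $j=0,1,\dots$, query $T$ together with a $4^{-j}$-random subset of $I$. At the first answer 0, stop and set $\lambda=2^j$. This takes at most $\lambda$ queries. If $k=|A|$ is zero then $\lambda=1$. Otherwise $\Pr[\lambda\ge2^j]\le k4^{1-j}$ and $\Pr[\lambda=2^j]\le\exp(-k4^{-j})\le4^j/k$. In both cases $\E[\lambda+k/\lambda]=O(\sqrt{1+k})$.

Now fix all random choices. Almost surely we get a decision tree that terminates on every graph in $\cC$. Each node contributes positive semidefinite matrices supported on the graphs that reach it. An OR query $S$ contributes the all-ones matrix to $X_S$. A neighbourhood query contributes $Y_S$ to $X_{T\cup S}$ for every $S\subseteq I$, where each graph is identified with its answer. For distinct $G,G'$, the node where their paths separate contributes 1 to the constraint in Theorem~\ref{thm:adv}(b), and every other node contributes 0. So the solution is feasible. Its average over the random choices is feasible too, and has value $O(Q)$.
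\end{proof}

We begin with the edges between two independent sets.

\begin{lem}\label{lem:low}
Let $I,T$ be disjoint independent sets and $k\ge1$ an integer. At expected cost $O(k\sqrt{|I|}\log(8+|T|/k))$, we can determine which vertices of $I$ have at most $k$ neighbours in $T$, and find those neighbours.
\end{lem}

\begin{proof}
Assume that $I\neq\emptyset$. Choose a family of subsets of $T$ such that, for all disjoint $D,D'\subseteq T$ with $|D|\le k=|D'|$, some member misses $D$ and meets $D'$. A $\frac1{2k}$-random set does this with probability at least $1/6$, and there are at most $(3|T|/k)^{2k}$ pairs $(D,D')$. Hence $O(k\log(8+|T|/k))$ sets suffice. Query each of them against $I$.

For $v\in I$, obtain $C_v$ from $T$ by deleting every member of the family that contains no neighbour of $v$. Then $C_v\supseteq N(v)\cap T$, and $|C_v|<2k$ if $v$ has at most $k$ neighbours in $T$. It remains to test the pairs $(v,u)$ with $|C_v|<2k$ and $u\in C_v$.

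In round $t=0,1,\dots$, draw a $\frac1{2k}$-random set $T'\subseteq T$. Let $I'$ consist of the $v$ such that $T'\cap C_v=\{u\}$ for some pair $(v,u)$ still to be tested. If $I'\ne\emptyset$, query $(T',I')$. This tests all these pairs at cost at most $\sqrt{2|I'|}$. In each round, an untested pair is tested with probability between $1/(6k)$ and $1/(2k)$. So $\E|I'|\le|I|(1-1/(6k))^t$, and the rounds have total expected cost $O(k\sqrt{|I|})$.
\end{proof}

\begin{lem}\label{lem:bip}
Let $I,T$ be disjoint independent sets joined by an unknown number $e$ of edges, and let $h\ge1$. At expected cost $O(1+\sqrt{he}\log(8+e/h^2))$, we can find a set $Z$ of at most $2e/h$ vertices, together with all edges between $I$ and $T$ that have an endpoint outside $Z$. All $e$ edges can be found at expected cost $O(1+e^{3/4})$.
\end{lem}

\begin{proof}
Use two neighbourhood queries to remove the vertices with no neighbour on the other side. For $k=1,2,4,\dots$, apply Lemma~\ref{lem:low} in both directions to the remaining vertices, and then remove those whose neighbours were found. If a side becomes empty, stop with $Z=\emptyset$. Otherwise stop after the first step with $k\ge h$, and let $Z$ be the set that remains.

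A vertex that survives step $k$ meets more than $k$ of the $e$ edges. So $|Z|\le2e/h$, and at most $4e/k$ vertices enter step $k$. That step therefore has expected cost $O(\sqrt{ke}\log(8+e/k^2))$. The first claim follows by summing and using $\log(8+e/k^2)\le\log(8+e/h^2)+2\log(2h/k)$.

For the second claim, continue until a side is empty. No vertex survives step $k$ if $k\ge4e/k$, so the cost is at most that for $h=2\sqrt e$.
\end{proof}

Next we split the vertices recursively. Give each vertex of a set $U$ an infinite random bit-string. The \emph{parts at depth $j$} are the $2^j$ subsets of $U$ defined by the first $j$ bits, and each has two children at depth $j+1$. A part $W$ at depth $j$ satisfies $\E\,e(W)=4^{-j}e(U)$.

\begin{lem}\label{lem:halve}
Let $G$ be $\chi$-colourable.
\begin{enumerate}
\item[(a)] If $A,B$ are disjoint and $G[A],G[B]$ are known, the $e$ edges between $A$ and $B$ can be found at expected cost $O(\chi^2+\sqrt\chi\,e^{3/4})$.
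\item[(b)] For any $U$, we can learn $G[U]$ at expected cost $O(1+\sqrt\chi\,e(U)^{3/4})$.
\item[(c)] For any $U$, we can find an independent subset of $U$ containing every isolated vertex of $G[U]$ at expected cost $O(1+\sqrt{e(U)}\log2m)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Colour $G[A]$ and $G[B]$ optimally, and apply the last claim of Lemma~\ref{lem:bip} to each pair of colour classes, one from each set. If at most $c\le\chi$ colours are used for each set, H\"older's inequality bounds the expected cost by $O(c^2+\sqrt c\,e^{3/4})$.

(b) To learn a part $W$, first query it. If it contains an edge, learn its two children recursively and join them by (a). An optimal colouring has an edge between every two classes, so $c=O(\sqrt{e(W)})$. The join and the OR queries to the two children thus cost $O(\sqrt\chi\,e(W)^{3/4})$. By Jensen's inequality, the expected total at depth $j$ is $O(2^{-j/2}\sqrt\chi\,e(U)^{3/4})$. Now sum over $j$.

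(c) Use the same recursion. An independent part returns itself. Any other part $W$ receives sets $T,I$ from its children and returns $T\cup(I\setminus N(T))$, at cost $O(\sqrt{e(W)})$. This set is independent, and no isolated vertex is ever discarded. As $\sqrt{e(W)}\le e(W)$, the expected total at depth $j$ is $O(\min\{\sqrt{e(U)},2^{-j}e(U)\})$. Again sum over $j$.
\end{proof}

To make use of degeneracy we need a better way to join two sets. Given an integer $d\ge1$, put
\[
p=\frac1{32d},\qquad q=192d .
\]
Fix a subgraph $F$ of $G$, which need not be known, and let $e(F)$ be its number of edges. Call a vertex \emph{light} if its degree in $F$ is at most $16d$. At most $e(F)/(8d)$ vertices are not light. Therefore,
\begin{equation}\label{eq:light}
\text{if $F$ is $d$-degenerate, at most $e(F)/8$ of its edges have no light endpoint.}
\end{equation}

A \emph{sweep} has $q$ steps. The input to step $j$, which may depend on the earlier steps, is a random set $T_j$ and $\chi$ pairs $(T_{ja},I_{ja})$ of disjoint, possibly empty, independent sets. We require that:
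\begin{itemize}
\item $\Pr[D\subseteq T_j]\le p^{|D|}$ for every set $D$, and $T_{ja}\subseteq T_j$ for every $a$;
\item $I_{j1},\dots,I_{j\chi}$ are pairwise disjoint, and all edges between $T_{ja}$ and $I_{ja}$ belong to $F$.
\end{itemize}
During the sweep we may \emph{drop} vertices of the sets $I_{ja}$. A dropped vertex stays dropped until the sweep ends. By the end of step $j$ we must know, for each $a$, all edges between $T_{ja}$ and the undropped vertices of $I_{ja}$.

\begin{lem}\label{lem:sweep}
Suppose that $\sum_{j,a}|T_{ja}\cap N(I_{ja})|\le z$ always holds. Then a sweep can be performed at expected cost
\[
O\Big(\chi d+\sqrt{\chi d\,e(F)}\,\log\Big(8+\frac z{\chi d}\Big)\Big),
\]
in such a way that each light vertex is dropped with probability at most $1/8$.
\end{lem}

\begin{proof}
Each vertex has a \emph{load}, which starts at 0. To process a pair $(T_{ja},I_{ja})$, first use two neighbourhood queries to restrict both sides to the vertices with a neighbour on the other side. Let $y_{ja}$ be the number of vertices left in $T_{ja}$, and call the undropped vertices left in $I_{ja}$ \emph{pending}. For $k=1,2,3,\dots$, do the following until no vertex is pending.
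\begin{enumerate}
\item Add $2^{k-1}$ to the load of each pending vertex. Drop those whose load now exceeds $1536d$. Let $n_{jak}$ be the number still pending.
\item Apply Lemma~\ref{lem:low} with parameter $k$ to the pending vertices and the restricted $T_{ja}$. Vertices whose neighbours are found cease to be pending.
\end{enumerate}

A vertex pending at level $k$ has at least $k$ neighbours in $T_{ja}$. Hence the load of $v$ never exceeds $Y_v=\sum_j(2^{|N_F(v)\cap T_j|}-1)$. Since $2^{|N_F(v)\cap T_j|}$ counts the subsets of $N_F(v)$ contained in $T_j$, a light vertex satisfies
\[
\E Y_v\le q\big((1+p)^{\deg_Fv}-1\big)\le2qp\deg_Fv=12\deg_Fv\le192d .
\]
Markov's inequality gives the claimed probability of being dropped.

Put $x_{ja}=\sum_k2^{k-1}n_{jak}$. Then $\sum_{j,a}x_{ja}\le\sum_v\min\{1536d,Y_v\}$. The term for $v$ has expectation at most $96\deg_Fv$, whether or not $v$ is light, so $\E\sum_{j,a}x_{ja}=O(e(F))$. By Cauchy--Schwarz, $\sum_kk\sqrt{n_{jak}}=O(\sqrt{x_{ja}})$. The calls to Lemma~\ref{lem:low} for one pair therefore have expected cost $O(\sqrt{x_{ja}}\log(8+y_{ja}))$, and (\ref{eq:cs}) with $r=q\chi$ bounds their total as required.

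Finally, the expected total number of edges within the pairs is at most $qp\cdot2e(F)=12e(F)$. So the initial neighbourhood queries have expected total cost $O(\chi d+\sqrt{\chi d\,e(F)})$.
\end{proof}

\begin{lem}\label{lem:join}
Let $A,B$ be disjoint sets such that $G[A]$ and $G[B]$ are known. Suppose that $G[A\cup B]$ is $\chi$-colourable and $d$-degenerate, where $\chi\le2d$. For any integer $s\ge1$, the $e$ edges between $A$ and $B$ can be found at expected cost
\[
O\Big(s\chi d+\sqrt{\chi de}\,\log(8+e/d^2)+\sqrt\chi\,(2^{-s}e)^{3/4}\Big).
\]
\end{lem}

\begin{proof}
Split $A$ and $B$ into colour classes $A_1,\dots,A_\chi$ and $B_1,\dots,B_\chi$. Apply Lemma~\ref{lem:bip} with $h=2d/\chi$ to each pair $(A_a,B_b)$, and call the resulting set $Z_{ab}$. By (\ref{eq:cs}), the expected cost is $O(\chi^2+\sqrt{\chi de}\log(8+e/d^2))$. Every unknown edge between $A_a$ and $B_b$ now lies inside $Z_{ab}$, and $\sum_{a,b}|Z_{ab}|\le\chi e/d$.

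We maintain sets $A'\subseteq A$ and $B'\subseteq B$, initially $A$ and $B$, such that every unknown edge joins $A'$ to $B'$. Repeat the following round $s$ times, with $F$ the graph of all edges between the current $A'$ and $B'$.

Order $B'$ so that each vertex has at most $d$ earlier neighbours. In this order, give each vertex a uniformly random label in $\{1,\dots,q\}$ among those not used by its earlier neighbours. The set $T_j$ of vertices with label $j$ is independent. Given the past, a vertex receives any particular label with probability at most $1/(q-d)\le p$. So we can perform a sweep with
\[
I_{ja}=A_a\cap A',\qquad T_{ja}=T_j\cap\bigcup_bZ_{ab} .
\]
The $T_j$ are disjoint, so we can take $z=\chi e/d$. Afterwards we know all edges from undropped vertices of $A'$ to $B$. Perform a second sweep with the two sides exchanged. Then replace $A'$ and $B'$ by their dropped vertices.

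By (\ref{eq:light}) and Lemma~\ref{lem:sweep}, a round reduces $e(F)$ by a factor of at least 2 in expectation. The $s$ rounds thus have expected cost $O(s\chi d+\sqrt{\chi de}\log(8+e/d^2))$, and leave at most $2^{-s}e$ edges between $A'$ and $B'$ in expectation. Find these by Lemma~\ref{lem:halve}(a).
\end{proof}

Using Lemma~\ref{lem:join} at every depth of the recursion would lose a logarithm when $d$ is small. In that case we use the next lemma, which learns a large induced subgraph directly.

\begin{lem}\label{lem:partial}
Let $G$ be $\chi$-colourable and $d$-degenerate, and let $U\subseteq V$. At expected cost $O(\chi d+\sqrt{\chi d\,e(U)}\log2m)$, we can find a set $W\subseteq U$ and learn $G[W]$, where $\E\,e(U\setminus W)\le e(U)/2$.
\end{lem}

\begin{proof}
We perform one sweep with $F=G[U]$. In step $j$, take a $p$-random subset $R_j$ of $U\setminus(T_1\cup\dots\cup T_{j-1})$, and let $T_j\subseteq R_j$ be the independent set given by Lemma~\ref{lem:halve}(c). Let $W_{j-1}$ be the set of vertices of $T_1\cup\dots\cup T_{j-1}$ not yet dropped. By induction $G[W_{j-1}]$ is known. Take the $I_{ja}$ to be the classes of a $\chi$-colouring of this graph, and take $T_{ja}=T_j$. After the step $G[W_j]$ is known. We return $W=W_q$.

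Each edge lies within at most one pair, so Lemma~\ref{lem:sweep} applies with $z=m$. As $\E\,e(R_j)\le p^2e(U)$, finding the sets $T_j$ has expected cost $O(d+\sqrt{e(U)}\log2m)$.

A light vertex that has not been chosen before step $j$ is an isolated vertex of $G[R_j]$ with probability at least $p(1-16dp)=p/2$. So it belongs to no $T_j$ with probability at most $\exp(-3)<1/8$, and lies outside $W$ with probability at most $1/4$. With (\ref{eq:light}), this gives $\E\,e(U\setminus W)\le(1/8+1/4)e(U)$.
\end{proof}

We can now prove the main upper bound. A $d$-degenerate graph is $(d+1)$-colourable, so the condition $\chi\le d+1$ below loses nothing.

\begin{thm}\label{thm:upper}
For any number of vertices, the $\chi$-colourable graphs with at most $m$ edges can be learned with $O(\sqrt\chi\,m^{3/4})$ quantum OR queries. If $2\le\chi\le d+1$ and $d\le\sqrt m$, those that are also $d$-degenerate can be learned with
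\[
O\Big(\sqrt{\chi dm}\,\log\frac{2m}{d^2}\Big)
\]
quantum OR queries.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:transfer} it suffices to bound expected costs. The first claim is Lemma~\ref{lem:halve}(b). For the second, put $L=\log(2m/d^2)$.

First suppose that $d\le m^{1/3}$, and let $s=\lceil\log2m\rceil=O(L)$. Starting with $U_0=V$, apply Lemma~\ref{lem:partial} to $U_i$ and delete the learned set to obtain $U_{i+1}$, for $0\le i<s$. Then $\E\,e(U_i)\le2^{-i}m$. Learn $G[U_s]$ by Lemma~\ref{lem:halve}(b), at expected cost $O(\sqrt\chi)$. For $i=s-1,\dots,0$, learn $G[U_i]$ by joining $U_i\setminus U_{i+1}$ to $U_{i+1}$, using Lemma~\ref{lem:join} with parameter $s$. The total expected cost is
\[
O\Big(\sum_{i<s}\big(s\chi d+\sqrt{\chi d\,2^{-i}m}\,L\big)\Big)=O\big(s^2\chi d+\sqrt{\chi dm}\,L\big).
\]
The second term dominates, because $s\sqrt{\chi d}=O(m^{1/3}\log2m)=O(\sqrt m)$.

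Now suppose that $d>m^{1/3}$. Split $V$ at random down to depth $t=\lceil\log(\sqrt m/d)\rceil$. Learning all parts at depth $t$ by Lemma~\ref{lem:halve}(b) has expected cost $O(2^t+2^{-t/2}\sqrt\chi\,m^{3/4})=O(\sqrt{\chi dm})$. For $j=t-1,\dots,0$, learn each part at depth $j$ by joining its children, using Lemma~\ref{lem:join} with the parameters
\[
d_j=\lceil2^{1-j}d\rceil,\qquad\chi_j=\min\{\chi,2d_j\},\qquad s=\lceil L\rceil .
\]
If a child is not $d_j$-degenerate, which we can see without queries, use Lemma~\ref{lem:halve}(a) instead. In the proof of Lemma~\ref{lem:join}, degeneracy of the edges between $A$ and $B$ is used only to show that $e(F)$ decays. So for every splitting the procedure is correct and has expected cost polynomial in $m$.

Fix an ordering witnessing that $G$ is $d$-degenerate. For $j<t$ we have $2^{-j}d>d^2/\sqrt m>m^{1/6}$. By the Chernoff bound, a given vertex has more than $d_j$ earlier neighbours in its part at depth $j$ with probability at most $\exp(-m^{1/6}/3)$. Hence, except with probability $2mt\exp(-m^{1/6}/3)$, every part at every depth $j<t$ is $d_j$-degenerate, and so $\chi_j$-colourable. The exceptional splittings contribute $O(1)$ to the expected cost.

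For the other splittings, sum the three terms of Lemma~\ref{lem:join} over the $2^j$ parts at depth $j$ and take expectations. As $\chi_j\le\sqrt{2\chi d_j}$, the first term gives $O(2^{-j/2}\sqrt\chi\,d^{3/2}L)$. By (\ref{eq:cs}), the second gives
\[
O\big(\sqrt{\chi d_jm}\,\log(8+4^{-j}m/d_j^2)\big)=O(2^{-j/2}\sqrt{\chi dm}\,L).
\]
As $2^{-s}m\le d^2$, the third gives $O(2^j\sqrt\chi\,(4^{-j}d^2)^{3/4})=O(2^{-j/2}\sqrt\chi\,d^{3/2})$. Since $d^{3/2}\le\sqrt{dm}$, summing over $j$ completes the proof.
\end{proof}

%---------------------------------------------------------------
\section{Lower bound for colourable graphs}\label{sec:lower}

Let $\cF$ be a family of boolean functions on a finite set $\cC$. Define its \emph{gain} $\gamma(\cF)$ as the least $\gamma\ge0$ such that
\begin{equation}\label{eq:gain}
\sum_{f\in\cF}\big\|P_f(\ln\sigma)\sqrt{\tau_f}\big\|_2^2\le\gamma^2\tr\sigma
\end{equation}
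for all operators on $\mathbb C^{\cC}$ satisfying $\tau_f\succeq0$, $P_f\tau_f=0$ and $\sigma\succ\sum_f\tau_f$. Each summand equals $\tr(P_f(\ln\sigma)\tau_f\ln\sigma)$, which is linear in $\tau_f$. So (\ref{eq:gain}) also holds for lists in which a function occurs more than once. Adding constant functions to $\cF$, or removing functions from it, does not increase the gain.

\begin{lem}\label{lem:entropy}
Let $\cC$ be a class of graphs and let $\gamma$ be the gain of $\{f_S:S\subseteq V\}$. Learning $\cC$ requires at least $(\frac23\ln|\cC|-\ln2)/(2+6\gamma)$ quantum OR queries.
\end{lem}

\begin{proof}
Run the algorithm, with measurements deferred, on $|\cC|^{-1/2}\sum_G\ket G$. Let $\rho$ be the reduced state of the register holding $G$, and $H(\rho)=-\tr\rho\ln\rho$ its entropy. Initially $H(\rho)=0$, and only queries change $\rho$. The joint state is pure, so $H(\rho)$ is also the entropy of the algorithm's average state. By Holevo's theorem and Fano's inequality, its final value is at least $\frac23\ln|\cC|-\ln2$.

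Consider one query, and write the answer bit in the Hadamard basis. Controlled on a basis state $i$ of the query registers, the query applies $1-2P_i$ to the graph register, where $P_i$ is 0 or some $P_{f_S}$. So the states before and after it are $\rho=\sum_i\rho_i$ and $\rho'=\sum_i(1-2P_i)\rho_i(1-2P_i)$ for some $\rho_i\succeq0$. Put
\[
\tau_i=(1-P_i)\rho_i(1-P_i),\qquad\sigma=\frac{\rho+\rho'}2+\frac1{|\cC|}=\sum_i(\tau_i+P_i\rho_iP_i)+\frac1{|\cC|}.
\]
Then $\tr\sigma=2$. Nonnegativity of relative entropy gives $H(\rho')\le-\tr\rho'\ln(\sigma/2)$. Since $\rho\prec2\sigma$ and $\ln$ is operator monotone, $H(\rho)\ge-\tr\rho\ln(2\sigma)$. Therefore
\begin{align*}
H(\rho')-H(\rho)&\le2\ln2+\tr(\rho-\rho')\ln\sigma
=2\ln2+4\operatorname{Re}\sum_i\tr\big(\rho_iP_i(\ln\sigma)(1-P_i)\big)\\
&\le2\ln2+4\sum_i\sqrt{\tr\rho_i}\,\big\|P_i(\ln\sigma)\sqrt{\tau_i}\big\|_2\le2\ln2+4\sqrt2\,\gamma,
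\end{align*}
by two applications of Cauchy--Schwarz and (\ref{eq:gain}).
\end{proof}

Write $\cF_1\vee\dots\vee\cF_r$ for the family of all functions $f_1\vee\dots\vee f_r$ with $f_i\in\cF_i$.

\begin{lem}\label{lem:rules}
The gain has the following properties.
\begin{enumerate}
\item[(a)] $\gamma(\{f\})\le3$ for every $f$.
\item[(b)] $\gamma(\cF_1\cup\dots\cup\cF_K)\le\max_k\gamma(\cF_k)+1+\ln(K+1)$.
\item[(c)] $\gamma(\cF_1\vee\dots\vee\cF_r)^2\le\sum_i\gamma(\cF_i)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that if $\sigma=\sigma_1+\dots+\sigma_K$ with every $\sigma_k\succ0$, then
\begin{equation}\label{eq:mix}
\sum_k\tr\sigma_k(\ln\sigma-\ln\sigma_k)^2\le(1+\ln(K+1))^2\tr\sigma .
\end{equation}
By scaling, assume that $\tr\sigma=1$. Take spectral decompositions $\sigma_k=\sum_ia_{ki}\ket{u_{ki}}\bra{u_{ki}}$ and $\sigma=\sum_jb_j\ket{v_j}\bra{v_j}$. Choose $(k,i,j)$ with probability $a_{ki}|\langle u_{ki}|v_j\rangle|^2$, and let $Z=b_j/a_{ki}$. The left side of (\ref{eq:mix}) is $\E\ln^2Z$. We have $\E Z=K$, and $\E Z^{-1}=\sum_k\tr\sigma_k^2\sigma^{-1}\le1$ because $\sigma_k^{1/2}\sigma^{-1}\sigma_k^{1/2}\preceq1$. The function $(1+\ln x)^2$ is increasing and concave for $x\ge1$. Applying Jensen's inequality to $\max\{Z,Z^{-1}\}$ proves (\ref{eq:mix}).

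(a) Take $\sigma_1=\tau_f+\epsilon$, with $\epsilon>0$ so small that $\sigma_2=\sigma-\sigma_1\succ0$. As $\sigma_1$ commutes with $P_f$, we have $P_f(\ln\sigma_1)\sqrt{\tau_f}=0$. So the left side of (\ref{eq:gain}) is at most $\tr\sigma_1(\ln\sigma-\ln\sigma_1)^2$. Now use (\ref{eq:mix}) with $K=2$.

(b) We may assume that the families are disjoint. Let $\sigma_k=\sum_{f\in\cF_k}\tau_f+\frac1K(\sigma-\sum_f\tau_f)$. In the term of (\ref{eq:gain}) for $f\in\cF_k$, write $\ln\sigma=\ln\sigma_k+(\ln\sigma-\ln\sigma_k)$. By the triangle inequality, the square root of the left side of (\ref{eq:gain}) is at most
\[
\Big(\sum_k\gamma(\cF_k)^2\tr\sigma_k\Big)^{1/2}+\Big(\sum_k\tr\sigma_k(\ln\sigma-\ln\sigma_k)^2\Big)^{1/2},
\]
and the claim follows from (\ref{eq:mix}).

(c) Fix a representation $f=f_1\vee\dots\vee f_r$ of each function. Then $P_f\preceq\sum_iP_{f_i}$ and $P_{f_i}\tau_f=0$. So the left side of (\ref{eq:gain}) is at most $\sum_i\sum_f\|P_{f_i}(\ln\sigma)\sqrt{\tau_f}\|_2^2\le\sum_i\gamma(\cF_i)^2\tr\sigma$.
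\end{proof}

The hard graphs in~\cite{ms} consist of two cliques with unknown edges between them. We replace each clique by a union of complete multipartite graphs, and make the unknown edges sparse.

\begin{thm}\label{thm:lower}
Fix a constant $C$. Let $2\le\chi\le d+1$, $d\le\sqrt m$ and $n\ge2m$, and suppose that $\chi\le Cd/\log^8 2d$. Learning the $\chi$-colourable $d$-degenerate graphs with $n$ vertices and at most $m$ edges requires
\[
\Omega\Big(\sqrt{\chi dm}\,\log\frac{2m}{d^2}\Big)
\]
quantum OR queries. Learning those of maximum degree at most $d$ requires
\[
\Omega\Big(\sqrt{\chi dm}\,\log\min\Big\{\frac{2m}{d^2},\frac{4d}\chi\Big\}\Big)
\]
queries. The implied constants depend only on $C$.
\end{thm}

\begin{proof}
For bounded $d$, both claims follow from the lower bound for matchings in Theorem~\ref{thm:matching}. So let $d$ be large in terms of $C$. Put $g=\lfloor\chi/2\rfloor$, $s=\lfloor d/(3g)\rfloor$ and $\delta=gs$. Then $d/6\le\delta\le d/3$ and $s\ge\max\{2,d/(3\chi)\}$, so $s=\Omega(\log^8d)$. Let $M_0=\lfloor m/(2\delta^2)\rfloor$, which is at least $2m/d^2$. We will choose integers $K,M$ with
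\begin{equation}\label{eq:KM}
2\le K\le M\le M_0,\qquad K\le\lceil(Ms)^{1/4}\rceil .
\end{equation}

A \emph{block} is a complete $g$-partite graph with parts of size $s$. A \emph{gadget} has $M$ fixed disjoint blocks on its left side and $K$ on its right side. Its $\delta K$ right vertices are also partitioned in a fixed way into $\delta$ cells of size $K$. Each of its $\nu=\delta M$ left vertices is joined to one unknown vertex of each cell. A gadget is $2g$-colourable and has at most $2\delta^2M$ edges. Listing the right side first shows that it is $2\delta$-degenerate.

Let $w=\lceil3K\ln\nu\rceil$. Call a gadget \emph{good} if there is an edge between every set of $w$ left vertices and every set of $w$ right vertices. When $M=K$, require also that each right vertex has at most $2\delta$ left neighbours, so that the maximum degree is at most $3\delta\le d$. For a uniformly random gadget, the first condition fails with probability at most $\nu^{2w}\exp(-w^2/K)\le\nu^{-w}$. When $M=K$, (\ref{eq:KM}) gives $K=O(\delta)$, and the second condition fails with probability at most $\delta K\exp(-\delta/3)$ by the Chernoff bound. So at least half of the $K^{\delta^2M}$ gadgets are good.

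Let $\cC$ consist of the disjoint unions of $r=\lfloor m/(2\delta^2M)\rfloor$ good gadgets, placed on fixed sets of vertices. They occupy at most $m$ vertices, and we leave the others isolated. These graphs are $\chi$-colourable and $d$-degenerate, and have at most $m$ edges. Moreover, $r\delta^2M\ge m/4$ and $\ln|\cC|=\Omega(r\delta^2M\ln K)$.

We bound the gain using Lemma~\ref{lem:rules}. First consider queries within one gadget, consisting of a set $S$ on the left and a set $T$ on the right. Such a query is constant on $\cC$ unless $S$ and $T$ are both independent and one of them has fewer than $w$ elements.

Fix an independent $T$, and let $S$ range over the independent sets. The answer is the OR, over $v\in S$, of the fixed functions ``$v$ has a neighbour in $T$''. Within each block, $S$ is a subset of a single part. By (a) and (c), the subsets of one part have gain at most $3\sqrt s$. By (b), the independent subsets of one block have gain at most $3\sqrt s+1+\ln(g+1)=O(\sqrt s)$. By (c), the whole family for this $T$ has gain $O(\sqrt{Ms})$. The same argument applies when $S$ is fixed and $T$ varies, as $K\le M$.

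The nonconstant queries within the gadget are covered by at most $2\nu^w$ such families. By (b), taking their union adds $O(K\ln^2\nu)$ to the gain. This is $O(\sqrt{Ms})$, by (\ref{eq:KM}) and because $\ln^2\nu=O(\ln^2M+\ln^2d)=O((Ms)^{1/4})$.

A general query is an OR of one query within each gadget, so $\gamma=O(\sqrt{rMs})$ by (c). By Lemma~\ref{lem:entropy}, the number of queries needed is
\[
\Omega\Big(\frac{r\delta^2M\ln K}{\sqrt{rMs}}\Big)=\Omega\big(\sqrt{r\delta^2M\cdot g\delta}\,\ln K\big)=\Omega\big(\sqrt{\chi dm}\,\ln K\big).
\]
For the first claim, take $M=M_0$ and $K=\min\{M,\lceil(Ms)^{1/4}\rceil\}\ge M_0^{1/4}$. For the second, take $M=K=\min\{M_0,\lceil s^{1/4}\rceil\}$ and recall that $4d/\chi\le12s$.
\end{proof}

%---------------------------------------------------------------
\section{Learning matchings and Hamiltonian cycles}\label{sec:match}

A perfect matching between two copies of $[m]=\{1,\dots,m\}$ is a permutation, so we work with representations of symmetric groups. All representations below are unitary and finite-dimensional. For $D\subseteq[m]$, let $\Sym_D$ be the group of permutations of $D$. For any $u\in[m]$, define the Jucys--Murphy element
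\[
J_u^D=\sum_{v\in D\setminus\{u\}}(u\,v).
\]
The \emph{content} of a box in a Young diagram is its column index minus its row index.

\begin{fact}[see \cite{ov}]\label{fact:jm}
Let $u\in D$. The irreducible representation of $\Sym_D$ with diagram $\lambda$, restricted to $\Sym_{D\setminus\{u\}}$, is the direct sum of the irreducible representations whose diagrams are obtained by removing one box from $\lambda$. On each summand, $J_u^D$ acts as the content of the removed box.
\end{fact}

Throughout this section $m$ is large, and
\[
k=\lceil\sqrt m\rceil,\qquad R=2\sqrt{km},\qquad\xi(x)=\tfrac12\ln(1+x^2/R^2).
\]
Thus $R\ge3k$ and $R=O(m^{3/4})$. We have $\xi(x)=\int_R^\infty\big(\frac1t-\operatorname{Re}\frac1{t+ix}\big)dt$. For Hermitian $X,Y$, the resolvent identity gives $\|(t+iX)^{-1}-(t+iY)^{-1}\|\le\|X-Y\|/t^2$, and hence
\begin{equation}\label{eq:lip}
\|\xi(X)-\xi(Y)\|\le\|X-Y\|/R .
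\end{equation}

Although $\xi(J_u^{[m]})$ can have norm of order $\log m$, we will show that it is within $O(1)$ of $\xi(J_u^S)$ in an averaged sense, for every set $S$. We start with diagrams that have few rows or few columns.

\begin{lem}\label{lem:rows}
Let $S\subseteq D\subseteq[m]$. Consider a representation of $\Sym_D$ whose irreducible constituents all have at most $k$ rows, or all have at most $k$ columns. Every unit vector $\phi$ in it satisfies
\[
\sum_{u\in S}\big\|(\xi(J_u^D)-\xi(J_u^S))\phi\big\|^2=O(m).
\]
\end{lem}

\begin{proof}
Tensoring with the sign representation transposes the diagrams and negates the Jucys--Murphy elements. As $\xi$ is even, it suffices to treat at most $k$ rows. Then Fact~\ref{fact:jm} gives $J_u^{D'}\succeq-k$ for all $u\in D$ and $D'\subseteq D$.

For $u\in S$, put $a_u=R+J_u^S$ and $b_u=R+J_u^D$. Since $|\xi(x)-\ln(1+x/R)|\le1$ for $x\ge-R/2$, it is enough to prove that
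\[
\Lambda=\sum_{u\in S}(\ln b_u-\ln a_u)^2
\]
has norm at most $3m$. Let $\omega$ be the projector onto the top eigenspace of $\Lambda$, normalised to have trace 1. As $\Lambda$ commutes with $\Sym_S$, so does $\omega$. In particular, $\omega$ commutes with each $a_u$.

Fix $u$, and let $A_x$ and $B_y$ be the spectral projectors of $a_u$ and $b_u$ for the eigenvalues $x$ and $y$. The numbers $\tr(\omega A_xB_y)$ are nonnegative. Using $\ln^2t\le t+1/t$, we get
\begin{equation}\label{eq:two}
\tr\omega(\ln b_u-\ln a_u)^2=\sum_{x,y}\tr(\omega A_xB_y)\ln^2(y/x)\le\tr(\omega a_ub_u^{-1})+\tr(\omega a_u^{-1}b_u).
\end{equation}
Now $a_u\succeq2k$, so $b_u=a_u+J_u^{D\setminus S}\succeq a_u-k\succeq a_u/2$. The first term on the right equals $\tr(\omega a_u^{1/2}b_u^{-1}a_u^{1/2})$, and is therefore at most 2. The second term equals $1+\sum_{v\in D\setminus S}\tr(\omega a_u^{-1}(u\,v))$.

Fix $v\in D\setminus S$ and put $c=R+J_v^S$. Conjugating $a_u$ by $(u\,v)$ gives $c-(u\,v)$. Hence, by the resolvent identity,
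\[
\big\|a_u^{-1}(u\,v)-(u\,v)c^{-1}\big\|=\big\|(c-(u\,v))^{-1}-c^{-1}\big\|\le(R-k)^{-2}\le1/m .
\]
Also, $\sum_{u\in S}(u\,v)c^{-1}=J_v^S(R+J_v^S)^{-1}$ has norm at most 1. So $\|\sum_{u\in S}a_u^{-1}(u\,v)\|\le2$. Summing (\ref{eq:two}) over $u\in S$ gives $\|\Lambda\|\le3|S|+2|D\setminus S|\le3m$.
\end{proof}

A general diagram may have both long rows and long columns. To separate them we use the following representation. Take an alphabet of $k$ \emph{even} and $k$ \emph{odd} letters, and let $\mathcal W$ have the words of length $m$ as an orthonormal basis. A permutation acts by moving the letters, and multiplying by the sign of the induced rearrangement of the occurrences of odd letters. In particular, a transposition of two positions that both hold the letter $j$ acts as $\epsilon_j$, where $\epsilon_j=1$ for even $j$ and $\epsilon_j=-1$ for odd $j$.

\begin{fact}[Hook theorem of Berele and Regev \cite{br}]\label{fact:hook}
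The irreducible representation of $\Sym_{[m]}$ with row lengths $\lambda_1\ge\lambda_2\ge\cdots$ occurs in $\mathcal W$ if and only if $\lambda_{k+1}\le k$.
\end{fact}

Since $(k+1)^2>m$, every irreducible representation occurs.

\begin{lem}\label{lem:all}
For every $S\subseteq[m]$ and every unit vector $\phi$ in any representation of $\Sym_{[m]}$,
\[
\sum_{u\in S}\big\|(\xi(J_u^{[m]})-\xi(J_u^S))\phi\big\|^2=O(m).
\]
\end{lem}

\begin{proof}
The claim bounds the norm of the element $\sum_{u\in S}(\xi(J_u^{[m]})-\xi(J_u^S))^2$ of the group algebra. By Fact~\ref{fact:hook}, it suffices to prove it in $\mathcal W$.

For $E\subseteq[m]$, let $\mathcal W_E$ be spanned by the words whose even letters occupy exactly the positions in $E$. Let $\widetilde J_u^D$ be the block-diagonal part of $J_u^D$ with respect to $\mathcal W=\bigoplus_E\mathcal W_E$. On $\mathcal W_E$ it acts as $J_u^{D\cap E}$ if $u\in E$, and as $J_u^{D\setminus E}$ otherwise. By Schur--Weyl duality, the constituents of $\mathcal W_E$ have at most $k$ rows under $\Sym_E$, and at most $k$ columns under $\Sym_{[m]\setminus E}$. Applying Lemma~\ref{lem:rows} in each $\mathcal W_E$, once to $S\cap E$ and once to $S\setminus E$, proves the claim with $\widetilde J$ in place of $J$. By (\ref{eq:lip}), it remains to show that
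\begin{equation}\label{eq:off}
\|J_u^D-\widetilde J_u^D\|\le R\qquad\text{for all $u$ and $D$.}
\end{equation}

By conjugation we may take $u=m$, so that permutations fixing $u$ act only on the first $m-1$ tensor factors. Below, $v$ and $w$ range over $D\setminus\{u\}$. Let $\Pi_v^i$ project onto the words with letter $i$ at position $v$. For letters $i,j$ of opposite parity, put
\[
C_{ij}=\sum_v(u\,v)\Pi_v^i\Pi_u^j .
\]
This is the block of $J_u^D$ that changes the letter at $u$ from $j$ to $i$. The sum of these blocks is $J_u^D-\widetilde J_u^D$, and $C_{ij}^\dagger=C_{ji}$. On the first $m-1$ factors, define
\[
N_i=\sum_v\Pi_v^i,\qquad H_{ij}=H_{ji}=\sum_{v\ne w}(v\,w)\Pi_v^i\Pi_w^j .
\]
Using $(u\,w)(u\,v)=(v\,w)(u\,w)$, we find that
\[
C_{ij}^\dagger C_{ij}=\sum_v\Pi_v^i\Pi_u^j+\sum_{v\ne w}(u\,w)(u\,v)\Pi_v^i\Pi_w^j\Pi_u^j=(N_i+\epsilon_jH_{ij})\otimes\ket j\bra j .
\]
Exchanging $i$ and $j$ shows that $N_j+\epsilon_iH_{ij}\succeq0$. As $\epsilon_i=-\epsilon_j$, it follows that $C_{ij}^\dagger C_{ij}\preceq N_i+N_j$.

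Restrict to the invariant subspace in which each letter $i$ occurs a fixed number $m_i$ of times. There $\|C_{ij}\|^2\le m_i+m_j$. The squared norm of a block matrix is at most the sum of the squared norms of its blocks, which here is at most $2km\le R^2$. This proves (\ref{eq:off}).
\end{proof}

\begin{thm}\label{thm:matching}
The quantum OR query complexity of learning a matching with $m$ edges, or a Hamiltonian cycle on $m$ vertices, is $\Theta(\sqrt m\log m)$. The lower bound for matchings holds even for perfect matchings with a known bipartition.
\end{thm}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} with $d=2$ and $\chi=3$.

For the lower bound, let the hidden matching be a permutation $\pi$ of $[m]$. A query is a pair of sets $S,T\subseteq[m]$, and its answer is 1 exactly when $\pi(S)$ meets $T$. Let $\Sym_{[m]}$ act on the span of the inputs by $g\ket\pi=\ket{\pi g^{-1}}$.

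Let $\Gamma_D$ be the central element of the group algebra of $\Sym_D$ that acts on the representation with diagram $\lambda$ as $\sum_{\square\in\lambda}\xi(\operatorname{content}(\square))$. By Fact~\ref{fact:jm},
\begin{equation}\label{eq:rec}
\Gamma_D=\Gamma_{D\setminus\{u\}}+\xi(J_u^D)\qquad\text{for every }u\in D .
\end{equation}
Put $\Gamma=\Gamma_{[m]}=\sum_{u=1}^m\xi(J_u^{[u]})$. This is a real symmetric matrix whose diagonal entries have a common value $\beta$. Since $0\le\xi(x)\le x^2/(2R^2)$ and $\bra\pi(J_u^{[u]})^2\ket\pi=u-1$, we have $0\le\beta\le m$. The all-ones vector spans the trivial representation, so it has eigenvalue $\sum_{x=0}^{m-1}\xi(x)$. This is $\Omega(m\log m)$ because $R=O(m^{3/4})$. Thus $\Gamma-\beta$ has zero diagonal and norm $\Omega(m\log m)$.

Fix a query $(S,T)$. Let $P$ project onto the inputs with answer 1, and $P_u$ onto those with $\pi(u)\in T$. Then $P\preceq\sum_{u\in S}P_u$. Take a unit vector $\phi$ with $P\phi=0$, and let $u\in S$. The operator $\Gamma_{[m]\setminus\{u\}}$ commutes with $P_u$, so $P_u\Gamma_{[m]\setminus\{u\}}\phi=0$. The group $\Sym_S$ preserves the kernel of $P$, so $P_u\xi(J_u^S)\phi=0$. By (\ref{eq:rec}) and Lemma~\ref{lem:all},
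\[
\|P(\Gamma-\beta)\phi\|^2\le\sum_{u\in S}\|P_u\Gamma\phi\|^2=\sum_{u\in S}\big\|P_u(\xi(J_u^{[m]})-\xi(J_u^S))\phi\big\|^2=O(m).
\]
Theorem~\ref{thm:adv}(a) now gives the lower bound $\Omega(\sqrt m\log m)$.

For cycles, take $3m$ vertices $a_u,b_u,c_u$ with the edges $a_ub_{\pi(u)}$, $b_{\pi(u)}c_u$ and $c_ua_{u+1}$, where indices are taken modulo $m$. For every $\pi$ this is a Hamiltonian cycle, and it determines $\pi$. The edges $c_ua_{u+1}$ are known, so an OR query to the cycle can be answered with one query to the matching. Subdividing a known edge once or twice covers the other lengths.
\end{proof}

%---------------------------------------------------------------
\section{Outlook}

For any fixed number of colours, the query complexity is now known up to a constant factor in terms of the number of edges and the degeneracy. Two logarithmic gaps are left. Under the stronger promise of maximum degree $d$, our bounds for $\chi=O(1)$ match when $d=O(1)$ or $d=m^{\Omega(1)}$, but differ by a factor of $O(\log m/\log d)$ in between. When $\chi$ is too close to $d$ for Theorem~\ref{thm:lower} to apply, using that theorem with fewer colours leaves a factor of $O(\log^4 2d)$ for $d$-degenerate graphs. Finally, our algorithms colour known subgraphs optimally and pass through the adversary bound, so we make no claim about their running time.

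\end{document}
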